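# Multi-depot Routing with Limited Fleets and Asymmetric Costs: A Polylogarithmic Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In capacitated multi-depot routing, each depot holds a limited number of vehicles, and each vehicle must respect its capacity and return to the depot that it left. To our knowledge, no polylogarithmic approximation was known for this problem under asymmetric travel costs. This paper gives a randomized polynomial-time algorithm with expected ratio $O(\log^{7+\varepsilon} n)$ for every fixed $\varepsilon>0$, where $n$ is the number of nodes. It assumes unit demands and the triangle inequality. It violates no capacity or fleet limit, and it allows any number of depots, vehicles of different capacities and depot opening costs. The main step shows that the exchanges needed to complete a partial solution can be arranged to move only upward in a hierarchy of clusters. We also give an approximation-preserving reduction from the directed $k$-tour problem to the case of identical vehicles.

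**Keywords:** vehicle routing; multi-depot; location-routing; asymmetric costs; approximation algorithms.

## 1 Introduction

A multi-depot routing problem asks for routes of minimum total cost that serve a set of clients, each route ending at the depot where it began. Bektaş, Gouveia & Santos (2020) compare compact formulations of this requirement. In their Section 6 they add vehicle capacities and a limited fleet at each depot, and they test unit-demand instances with both symmetric and asymmetric costs. They leave the interplay between the capacity and path elimination constraints for further analysis. We study the same capacitated problem and ask how close to its optimum one can get in polynomial time.

For symmetric costs much is known. With unlimited fleets, constant ratios go back to Li & Simchi-Levi (1990); see Friggstad & Mömke (2025) for recent work. With limited fleets of identical vehicles, the algorithm of Hu (2009) for trees and the embedding of Fakcharoenphol et al. (2004) give a logarithmic ratio. Zhao et al. (2026) obtain constant ratios for a fixed number of depots. Zhao & Xiao (2026) give a constant ratio for a network design problem with hard capacities and apply it to the symmetric routing problem. For location-routing with depot capacities, Carrasco Heine et al. (2021) obtain guarantees that allow these capacities to be exceeded.

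For asymmetric costs, Svensson et al. (2020) found the first constant ratio for the traveling salesman problem. Tour partitioning (Haimovich & Rinnooy Kan 1985) extends it to identical capacitated vehicles at one depot. With many depots and no capacities, Friggstad (2013) obtained a logarithmic ratio, and Christalla & Traub (2026) a constant one. With many depots and limited fleets of capacity $Q$, the only guarantee we know is the factor $Q$ given by a minimum-cost assignment of clients to vehicles.

Two obstacles arise. First, the costs cannot be symmetrized, since replacing each arc cost by the round-trip cost can multiply the length of a route by about $Q$. Second, the usual linear programming bounds can be too small by a factor $Q$. To see this, place $Q+1$ clients at one depot and a second depot at distance 1, with one vehicle at each. A fractional combination of routes sends only $1/Q$ of the second vehicle.

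The contributions of this paper are as follows: (i) we give an $O(\log^{7+\varepsilon} n)$-approximation for unit demands and asymmetric costs satisfying the triangle inequality, with heterogeneous fleets and depot opening costs, (ii) we show that the problem contains the directed $k$-tour problem, for which the best ratio we know is $O(\log n)$, and (iii) we extend the algorithm to mandatory depots and to hard depot capacities. The hierarchy and the $k$-tour subroutine that we use are adaptations of known methods. The new ingredient is the notion of an upward move, together with the proof that a cheap one always exists.

Section 2 states the problem and the main result. Section 3 presents the two adapted tools, and Section 4 proves the main result. The reduction from $k$-tours is in Section 5 and the extensions are in Section 6. Section 7 concludes.

## 2 The problem and the main result

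The node set $V$, with $n=|V|\geq 3$, consists of a set $D$ of depots and a set $C$ of clients. Each ordered pair of nodes has a non-negative integer cost $c_{vw}$, with $c_{vv}=0$, and the costs satisfy the triangle inequality. Each depot $d$ has a non-negative integer opening cost $f_d$. Each vehicle $j$ has a depot $d(j)$ and a positive integer capacity $Q_j$.

A *route* for $j$ leaves $d(j)$, visits at most $Q_j$ clients and returns to $d(j)$. A *solution* gives each vehicle at most one route, so that each client is on exactly one route. Its cost is the total route length plus the opening costs of the depots used. The optimal cost is denoted by OPT. With $Q_j=Q$ and $f=0$, this is the capacitated unit-demand L-MDRP of Bektaş et al. (2020).

We assume $\sum_j Q_j\geq |C|$, which is equivalent to feasibility. Without loss of generality, $Q_j\leq n$ and each depot has at most $n$ vehicles. We also assume $\mathrm{OPT}\geq 1$, since $\mathrm{OPT}=0$ is recognized by inspecting the groups of nodes at mutual cost zero.

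In the *directed $k$-tour problem* we are given a root $o$, a set $U$ of points with costs as above, and an integer $k\leq |U|$. The goal is a shortest closed walk through $o$ and at least $k$ points of $U$.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$. For the problem above, there is a randomized polynomial-time algorithm that always returns a solution and whose expected cost is $O(\log^{7+\varepsilon}n)\cdot\mathrm{OPT}$. More generally, a polynomial-time $\beta$-approximation for directed $k$-tours on at most $n$ points gives the ratio $O(\beta\log^{6+\varepsilon}n)$.*

We write $\rho(v,w)=c_{vw}+c_{wv}$. This round-trip distance is symmetric and satisfies the triangle inequality, and all diameters refer to it. We write $\tau(S)$ for the length of a shortest closed walk through $S\subseteq V$. If $S\cup S'$ has diameter at most $R$, then

$$\tau(S\cup S')\leq \tau(S)+\tau(S')+R. \tag{1}$$

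A *list* is a sequence of clients, and its length is the sum of the costs between consecutive entries. Deleting entries from a list or a closed walk never increases its length. Finally, $H_n=1+1/2+\dots+1/n$.

## 3 Two building blocks

### 3.1 A random hierarchy of clusters

We use the random partitions of Calinescu et al. (2005) and Fakcharoenphol et al. (2004), applied to $\rho$. Their analysis is repeated because we need it for whole routes rather than for pairs of nodes.

Let $B>0$ be a guess for OPT, and set

$$\lambda=\max\{2,\lceil(\log_2 n)^{\varepsilon}\rceil\},\qquad R_t=\lambda^{t-1}B/n .$$

Let $h$ be the least index with $R_h\geq nB$. Then $h\leq 2+2\log_2 n$ and $h\log\log n=O(\varepsilon^{-1}\log n)$.

The clusters of level $h$ are the components of the graph that joins $v$ and $w$ when $\rho(v,w)\leq B$. Choose a uniformly random order of $V$. For $t=h-1,\dots,1$, independently choose $r_t$ uniformly in $[R_t/4,R_t/2]$, and assign each node to the first node in the order within distance $r_t$ of it. The clusters of level $t$ are obtained by splitting each cluster of level $t+1$ according to this assignment.

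A cluster $K$ of level $\operatorname{lev}(K)=t$ has diameter at most $R(K):=R_t$. Equal sets at different levels count as different clusters. We write $A\preceq K$ if $A$ equals $K$ or is a descendant of $K$, and $A\prec K$ if in addition $A\neq K$. Two clusters that share a node are comparable.

Fix an optimal solution. If $B\geq\mathrm{OPT}$, each of its routes lies in a cluster of level $h$, since the diameter of a route is at most its length. For each vehicle $j$ that it uses, let $K_j^*$ be the lowest cluster containing the route of $j$, depot included. Define

$$L^*=\sum_j R(K_j^*),\qquad \Gamma=\mathrm{OPT}+L^*.$$

**Proposition 1.** *If $\mathrm{OPT}\leq B\leq 2\,\mathrm{OPT}$, then $\mathbb E[\Gamma]\leq(3+4\lambda H_n)\,\mathrm{OPT}$.*

*Proof.* Let $S$ be the node set of an optimal route of length $\Delta$. Number the nodes $w_1,\dots,w_n$ by non-decreasing distance to $S$, and let $I_a=[\rho(w_a,S),\rho(w_a,S)+\Delta)$.

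Suppose that the assignment of level $t$ splits $S$, and let $w_a$ be the first node in the random order within distance $r_t$ of $S$. Then $r_t\in I_a$, and $w_a$ precedes $w_1,\dots,w_{a-1}$. The latter event has probability $1/a$ and is independent of $r_t$.

The lowest cluster containing $S$ has level $t+1\geq 2$ only if the assignment of level $t$ splits $S$. Its expected value of $R$ is therefore at most

$$R_1+\sum_{a=1}^n\frac1a\sum_{t<h}\lambda R_t\cdot\frac{4\,\bigl|I_a\cap[R_t/4,R_t/2]\bigr|}{R_t}\;\leq\; \frac Bn+4\lambda H_n\Delta ,$$

because the intervals $[R_t/4,R_t/2]$ have disjoint interiors. Summing over the fewer than $n$ routes gives the result. □

### 3.2 Directed k-tours

The next result is essentially known. It combines the threshold rounding of Nagarajan & Ravi (2011) and Bateni & Chuzhoy (2013) with a constant ratio for the asymmetric traveling salesman problem. We use two published facts.

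1. In an Eulerian digraph, the arcs at any node $w$ can be paired, and each pair $(v,w),(w,v')$ replaced by $(v,v')$, without reducing the arc-connectivity between any two other nodes (Jackson 1988, Frank 1989).
2. One can find in polynomial time a closed walk through all nodes whose length is at most 23 times the least cost of a circulation in which at least one unit leaves every non-empty proper subset of nodes (Traub & Vygen 2022).

**Proposition 2.** *The directed $k$-tour problem on at most $n$ points has a polynomial-time $O(\log n)$-approximation.*

*Proof.* Let $\tau^*$ be the optimum. Guess the largest distance $\Delta\leq\tau^*$ between $o$ and a point of an optimal walk, and discard all farther points. Find a cheapest non-negative circulation $x$, together with $p\in[0,1]^U$, such that $\sum_i p_i\geq k$ and at least $p_i$ units of $x$ leave $S$ whenever $i\in S\subseteq U$. This linear program is solvable in polynomial time and has value at most $\tau^*$.

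Suppose that $p_i\geq\theta>0$ on a set $U'$. Apply the first fact to an integer multiple of $x$ at every node outside $U'\cup\{o\}$. After rescaling, the second fact gives a closed walk through $U'\cup\{o\}$ of length at most $23\tau^*/\theta$.

Use this first for $U_1=\{i:p_i\geq 1/2\}$. If $|U_1|\geq k$ we are done. Otherwise let $k'=k-|U_1|$, and let $p_1\geq p_2\geq\cdots$ be the remaining values. They sum to at least $k'$, and the first $k'-1$ of them sum to less than $k'/2$. Hence some $a\geq k'$ satisfies $a\,p_a\geq k'/(2H_n)$.

Take a closed walk through the first $a$ points, using $\theta=p_a$. Some $k'$ cyclically consecutive points form a list of length at most $(k'/a)\cdot 23\tau^*/p_a\leq 46H_n\tau^*$. Join this list to $o$ at cost at most $2\Delta$, and add the walk through $U_1$. □

## 4 Upward moves

The algorithm repeatedly enlarges a partial solution. Section 4.1 defines the moves that it uses, and Section 4.2 shows how to execute one. Sections 4.3 and 4.4 show that a cheap move exists and can be found. Section 4.5 proves Theorem 1.

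### 4.1 Formulation

A *labelled solution* consists of routes that respect the capacities and serve each client at most once, together with labels for some vehicles. The *label* $K_j$ of vehicle $j$ is a cluster that contains $d(j)$ and all clients of $j$. Every vehicle with a client has a label.

The *cost* of a labelled solution is its total route length plus the opening costs of the depots with a labelled vehicle. Its *label weight* is $L=\sum_j R(K_j)$. We write $q_j$ for the number of clients of $j$. The *class* of a served client is the level of the label of its vehicle. Unserved clients have class $h+1$.

The intuition is that a cluster collects free places on vehicles and uses them to take clients. Taking a client of class $\ell\leq h$ frees a place on a vehicle that already works at level $\ell$, so spare capacity moves up to that level.

Fix a node $o_K$ in each cluster $K$. Let $\ell>\operatorname{lev}(K)$, and let $g$ be a positive integer not exceeding the number of clients of class $\ell$ in $K$. Using the $\beta$-approximation, compute a closed walk through $o_K$ and a set $P_{K\ell}(g)$ of exactly $g$ such clients, and let $a_{K\ell}(g)$ be its length. By shortcutting walks found for larger values when they are cheaper, we make $a_{K\ell}$ non-decreasing. Set $a_{K\ell}(0)=0$ and $P_{K\ell}(0)=\emptyset$. For real $g$, both functions are evaluated at $\lceil g\rceil$.

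A *move* consists of the following.

- A set $\mathcal S$ of *supply pairs* $(j,A)$, with $d(j)\in A$ and $q_j<Q_j$. Vehicle $j$ offers its free places to cluster $A$.
- A set $\mathcal R$ of *relay pairs* $(j,A)$, with $K_j\prec A$. Clusters $K$ with $K_j\preceq K\prec A$ may take clients from $j$, which offers the freed places to $A$.
- For each $K$ and each $\ell$ with $\operatorname{lev}(K)<\ell\leq h+1$, a real amount $g_{K\ell}\geq0$ taken by a walk and a real amount $u_{K\ell}\geq 0$ taken by relays. We require that $a_{K\ell}(g_{K\ell})$ is defined and that $u_{K,h+1}=0$.

Each vehicle is in at most one supply pair and at most one relay pair. For every cluster $K$, with $t=\operatorname{lev}(K)$, the amounts must satisfy

$$\sum_{\ell>t}(g_{K\ell}+u_{K\ell})\;\leq\sum_{j:\,(j,K)\in\mathcal S}(Q_j-q_j)+\sum_{K'\prec K}(g_{K't}+u_{K't}), \tag{2}$$

$$\sum_{K'\preceq K}u_{K'\ell}\;\leq\sum_{\substack{(j,A)\in\mathcal R:\\ K_j\preceq K,\ \operatorname{lev}(A)=\ell}}q_j\qquad\forall \ell>t. \tag{3}$$

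Constraints (2) state that a cluster takes no more clients than it has places. Constraints (3) state that the relay vehicles have enough clients to give up. The *value* $\nu$, the *pair cost* $\Lambda$ and the *service cost* $\Omega$ of the move are

$$\nu=\sum_K g_{K,h+1},\qquad \Lambda=\sum_{(j,A)\in\mathcal S}R(A)+\sum_{(j,A)\in\mathcal R}R(A),\qquad \Omega=\sum_{K,\ell}a_{K\ell}(g_{K\ell})+\sum_{d\in D(\mathcal S)}f_d,$$

where $D(\mathcal S)$ is the set of depots of the vehicles in $\mathcal S$. Observe that nothing prevents nested clusters from claiming the same client. This is why only part of the value is realized below.

### 4.2 Executing a move

**Proposition 3.** *Given a labelled solution and a move, one can compute in polynomial time a labelled solution that serves at least $\nu/(h+1)$ more clients, has label weight at most $L+\Lambda$, and costs at most $\Omega+3(L+\Lambda)$ more.*

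*Proof.* Build a network on a source, a sink, the clusters, the clients and the vehicles. It has the following arcs, whose capacity is unbounded unless stated:

- from the source to $A$, with capacity $Q_j-q_j$, for each $(j,A)\in\mathcal S$;
- a *walk arc* from $K$ to each client of each set $P_{K\ell}(g_{K\ell})$;
- a *relay arc* from $K$ to each client of $j$, whenever $(j,A)\in\mathcal R$ and $K_j\preceq K\prec A$;
- from each served client to its vehicle, and from each unserved client to the sink, with capacity 1;
- from each labelled vehicle $j$ to $K_j$, and also to $A$ if $(j,A)\in\mathcal R$.

We first bound the maximum flow. Saturate the source arcs. Spread $g_{K\ell}$ evenly over $P_{K\ell}(g_{K\ell})$. Send it on to the sink if $\ell=h+1$, and otherwise through the vehicles of these clients to their common label, the ancestor of $K$ at level $\ell$. Each client receives at most one unit from each of the $h$ clusters containing it.

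For each $\ell$, process the clusters from the bottom up and divide $u_{K\ell}$ among the vehicles on the right-hand side of (3). By (3), this can be done so that vehicle $j$ receives at most $q_j$ in total. Spread each share evenly over the clients of $j$, and send it through $j$ to the cluster of its relay pair. Each client receives at most one further unit.

By (2), inflow is at least outflow at every cluster. Dividing by $h+1$ gives a feasible preflow that delivers $\nu/(h+1)$ to the sink. An integral maximum flow therefore has at least this value.

Take such a flow. Each client that carries flow is *taken* by one cluster and leaves its present route, if it has one. Each unit entering a cluster represents a place on a specific vehicle, either free beforehand or freed by a taken client. At each cluster, the number of places equals the number of clients taken. Any assignment of these clients to these places respects the capacities, and increases the number of served clients by the flow value. We choose the assignment in three steps.

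1. Delete from the present routes the clients taken through walk arcs. The remaining clients of a vehicle $j$ all have the same relay arcs. We may therefore assume that those taken through relay arcs form consecutive segments at the end of the route, one segment for each cluster that takes any. Remove these segments and close the route. The total length of routes and segments exceeds the old route length by at most $L$.

2. At each cluster $K$, concatenate its walks at $o_K$ and shortcut them to a list of the clients it took through walk arcs. Append its segments, at cost at most $R(K)$ each. A relay pair $(j,A)$ produces at most one segment at each level below $A$. Since $\lambda\geq2$, appending these costs at most $R(A)$. This step adds at most $\sum_{K,\ell}a_{K\ell}(g_{K\ell})+\Lambda$.

3. Cut the list of $K$ into consecutive pieces, one for each vehicle with places at $K$. The depot of such a vehicle lies in $K$, so the piece can be added to its route for its length plus at most $2R(K)$. A vehicle has places only at its label and at the clusters of its pairs. This step adds at most $2(L+\Lambda)$.

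Finally, label each vehicle with the highest among its old label and the clusters of its pairs, if there are any. These clusters all contain its depot, so the highest one contains all its clients. The label weight grows by at most $\Lambda$. Any newly opened depot belongs to $D(\mathcal S)$. □

### 4.3 Existence of a cheap move

The difference between the present solution and the optimal one consists of alternating paths. These may be long, and may go up and down the hierarchy many times. We keep only the moments at which a path reaches a higher cluster than before, and show that the portions in between can be replaced by cheap walks.

**Proposition 4.** *Let $B\geq\mathrm{OPT}$. For every labelled solution with $\delta$ unserved clients, there is a move with integer amounts such that $\nu=\delta$, $\Lambda\leq2\Gamma$ and $\Omega\leq5\beta h(\Gamma+L)$.*

*Proof.* The proof has four parts.

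*Alternating paths.* Draw an arc from vehicle $j$ to each client on its optimal route, and from each served client to its present vehicle. A served client has one entering and one leaving arc, and an unserved client has only one entering arc. The outdegree of $j$ exceeds its indegree by at most $Q_j-q_j$. Decomposing this digraph into paths and cycles gives $\delta$ client-disjoint paths

$$j_0,\ i_1,\ j_1,\ i_2,\ \dots,\ j_{m-1},\ i_m$$

that end at the unserved clients. At most $Q_j-q_j$ of them start at $j$. To each path we associate the sequence of clusters

$$K^*_{j_0},\ K_{j_1},\ K^*_{j_1},\ K_{j_2},\ \dots,\ K^*_{j_{m-1}}. \tag{4}$$

Consecutive terms share a client or a depot, so they are comparable.

*The move.* Call the first term of (4) a *record*. After a record $K$, the next record is the first later term that is not $\preceq K$. That term is comparable with its predecessor, which is $\preceq K$, so it is a proper ancestor of $K$.

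Start with all amounts equal to zero. For each path, put $(j_0,K^*_{j_0})$ into $\mathcal S$, and treat each of its records $K$ as follows.

(a) If the next record is a term $K_{j_s}$, of level $\ell$, add 1 to $g_{K\ell}$ and say that $K$ *claims* $i_s$. This client has class $\ell$ and lies in $K^*_{j_{s-1}}\preceq K$.

(b) If the next record is a term $K^*_{j_s}$, of level $\ell$, add 1 to $u_{K\ell}$ and put $(j_s,K^*_{j_s})$ into $\mathcal R$. Here $K_{j_s}\preceq K\prec K^*_{j_s}$.

(c) If $K$ is the last record, add 1 to $g_{K,h+1}$ and say that $K$ claims $i_m$. This client lies in $K^*_{j_{m-1}}\preceq K$.

Each path enters and leaves each of its records once, which gives (2). Different occurrences of case (b) with the same vehicle involve different present clients of that vehicle, which gives (3). No client is claimed twice, and $\nu=\delta$.

All pairs have the form $(j,K_j^*)$. Hence $\Lambda\leq 2L^*\leq2\Gamma$, and the opening costs in $\Omega$ are at most OPT. It remains to bound the lengths of the walks.

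*An ownership forest.* For a cluster $K$, let

$$b_K=|\{j:K_j^*=K\}|+|\{j:K_j=K\}|,$$

and call $K$ *active* if $b_K\geq1$. Every term of (4) is active. Let $G_K\subseteq K$ consist of the nodes of the optimal routes with $K_j^*=K$ and the depots $d(j)$ with $K_j=K$. By (1),

$$\sum_{K\text{ active}}\tau(G_K)\leq\mathrm{OPT}+L^*+L,\qquad \sum_{K\text{ active}}R(K)\leq L^*+L. \tag{5}$$

The *owner* of an active cluster $A$ is the lowest active $K\succ A$ such that $G_K$ meets $A$, if one exists. Write $A\trianglelefteq K$ if $K$ is reached from $A$ by passing to the owner zero or more times. We need two properties of active clusters.

(i) *If $A\prec K$ and $G_K$ meets $A$, then $A\trianglelefteq K$.* Indeed, $A$ has an owner $A'\preceq K$. If $A'\neq K$, then $G_K$ meets $A'$, and we repeat the argument.

(ii) *If $A_1\trianglelefteq K$, $A_2\preceq K$ and $G_{A_1}$ meets $A_2$, then $A_2\trianglelefteq K$.* Assume $A_2\neq K$, and note that $A_1$ and $A_2$ are comparable. If $A_2\prec A_1$, apply (i). Otherwise $A_1\preceq A_2\prec K$. The chain of owners from $A_1$ to $K$ then has consecutive members $A'$ and $K'$ with $A'\preceq A_2\prec K'$. Since $G_{K'}$ meets $A'$, it meets $A_2$. Thus $A_2\trianglelefteq K'\trianglelefteq K$ by (i).

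If $A_1$ is immediately followed by $A_2$ in (4), then $G_{A_1}$ meets $A_2$. The common node is $i_{s+1}$ when $A_1$ is the term $K^*_{j_s}$, and $d(j_s)$ when it is the term $K_{j_s}$. By (ii) and induction, every term from a record $K$ up to, but excluding, the next record is $\trianglelefteq K$. The same holds for all terms after the last record.

Let $C_{K\ell}$ be the set of clients of class $\ell$ on optimal routes with $K_j^*\trianglelefteq K$. We have shown that the clients of class $\ell$ claimed by $K$ belong to $C_{K\ell}$. Put $g_{A\ell}=0$ when $\operatorname{lev}(A)\geq\ell$. Since no client is claimed twice,

$$\sum_{A\trianglelefteq K}g_{A\ell}\leq|C_{K\ell}|\qquad\text{for every active }K. \tag{6}$$

*The walks.* Fix a class $\ell\in\{2,\dots,h+1\}$ and process the active clusters from the bottom up. Each cluster keeps a list and hands a remainder to its owner.

At $K$, take a shortest closed walk through $G_K$. For each $A$ owned by $K$, insert the remainder of $A$ as a detour from a node of $G_K\cap A$. This costs the length of that remainder plus at most $2R(A)$. Shortcut the result to a list of its clients of class $\ell$. The list consists of the clients of $C_{K\ell}$ that no lower cluster has kept, so by (6) it has at least $g_{K\ell}$ entries. Cluster $K$ keeps the first $g_{K\ell}$ entries, and the rest form its remainder.

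The lengths of the kept list and the remainder of $K$ sum to at most

$$\tau(G_K)+\sum_{A\text{ owned by }K}\bigl(\text{length of the remainder of }A+2R(A)\bigr).$$

Each cluster has at most one owner. Summing over $K$ and cancelling the remainders shows that the kept lists have total length at most $\sum_K(\tau(G_K)+2R(K))$, the sum being over active clusters.

The list kept by $K$ lies in $K$, so closing it through $o_K$ costs at most another $2R(K)$. The result is feasible for the $k$-tour instance that defines $a_{K\ell}(g_{K\ell})$. By (5),

$$\sum_K a_{K\ell}(g_{K\ell})\leq\beta\,(\mathrm{OPT}+5L^*+5L).$$

Summing over the $h$ classes and adding the opening costs gives $\Omega\leq5\beta h(\Gamma+L)$. □

Observe that the kept clients need not be the claimed ones. Only their number and class matter in (2), and this allows the walks to be computed independently of one another.

### 4.4 Computing a move

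Since all amounts go upward, the part of a move inside a cluster interacts with the rest only through $O(h)$ numbers. We round these numbers geometrically, as is standard in dynamic programming. The choice of $\lambda$ makes the number of states polynomial.

**Proposition 5.** *Let $\omega>0$ and $\delta\geq1$ be given. Suppose that some move with integer amounts has value $\delta$ and $\omega\Lambda+\Omega\leq X$. For fixed $\varepsilon$, one can compute in polynomial time, without knowing $X$, a move with value at least $\delta/2$ and $\omega\Lambda+\Omega\leq X$.*

*Proof.* We describe a move by choices at the vertices of a rooted tree. Each vertex outputs a vector $(y,z)$ with $y,z\in\mathbb R_{\geq0}^{h+1}$. The entry $y_\ell$ is the amount sent so far to level $\ell$, and $z_\ell$ is the unused relay capacity toward level $\ell$. The vertices are as follows.

- Each vehicle has a *supply leaf*. It outputs zero, or it chooses a supply pair at some level $\ell$, pays $\omega R_\ell$ and outputs $y_\ell=Q_j-q_j$.
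- Each labelled vehicle has a *relay leaf*. It outputs zero, or it chooses a relay pair at some level $\ell$, pays $\omega R_\ell$ and outputs $z_\ell=q_j$.
- Each depot $d$ receives the sum of the supply leaves of its vehicles. It outputs this sum, and pays $f_d$ if the sum is non-zero.
- Each cluster $K$, of level $t$, receives the sum $(y,z)$ of its child clusters (its depots if $t=1$) and of the relay leaves with $K_j=K$. It chooses its amounts subject to $\sum_{\ell>t}(g_{K\ell}+u_{K\ell})\leq y_t$ and $u_{K\ell}\leq z_\ell$, and pays $\sum_\ell a_{K\ell}(g_{K\ell})$. For $\ell>t$ it outputs $y_\ell+g_{K\ell}+u_{K\ell}$ and $z_\ell-u_{K\ell}$.
- The root receives and outputs the sum of the clusters of level $h$.

Entries not mentioned are zero. Each sum is formed by a balanced binary tree of addition vertices, so every path from a leaf to the root has at most $N=O(h\log n)$ vertices. Valid choices are exactly the moves. The total payment is $\omega\Lambda+\Omega$, and the value is $y_{h+1}$ at the root. For a move with integer amounts, all entries are integers of size at most $n^3+(h+1)n\leq n^4$.

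Let $\eta=1/(4N)$, and use the grid consisting of 0 and the numbers $(1+\eta)^a/2\leq n^4$ for $a=0,1,\dots$. Write $[x]$ for the largest grid point not exceeding $x$. For an integer $0\leq p\leq n^4$ and $\gamma\in[1/2,1]$,

$$x\geq\gamma p\quad\Longrightarrow\quad[x]\geq\gamma p/(1+\eta). \tag{7}$$

The dynamic program chooses all amounts from the grid and rounds every output down to the grid. For each vertex and each rounded output, it stores the cheapest choices found in that subtree. The true outputs of the stored choices are at least the rounded ones, so these choices satisfy (2) and (3). The grid has $O(\log^3 n)$ points. The number of states and transitions is therefore $(\log n)^{O(h)}=n^{O(1/\varepsilon)}$.

Consider the given integer move, and give the leaves height 1. We claim that a vertex of height $s$ has a stored output at least $(1+\eta)^{-2s}$ times the output of that move, at no greater payment. Note that $(1+\eta)^{-2N}\geq e^{-1/2}>1/2$, so (7) applies throughout.

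At vertices other than clusters, the claim follows directly from (7) and induction. If the move uses no supply pair at a depot, we use the empty choice there. At a cluster, suppose that the stored input is at least $\gamma$ times that of the move. Choose the amounts $[\gamma g_{K\ell}]$ and $[\gamma u_{K\ell}]$. They are admissible, and they cost no more because $a_{K\ell}$ is non-decreasing. Before rounding, the output $y$ is at least $\gamma/(1+\eta)$ times that of the move, and the output $z$ is at least $\gamma$ times that of the move. Rounding loses at most another factor $1+\eta$. This proves the claim.

We return the cheapest root entry with $y_{h+1}\geq\delta/2$. □

### 4.5 Proof of Theorem 1

Set

$$T=\lceil2(h+1)\ln n\rceil,\qquad \omega=5\beta hT .$$

The algorithm tries $B=1,2,4,\dots$ until $B$ exceeds the cost of an arbitrary solution. For each $B$, it draws the hierarchy and starts with no routes and no labels. It then performs at most $T$ rounds, stopping when all clients are served. In each round, it computes the walks of Section 4.1, finds a move by Proposition 5 with $\delta$ equal to the number of unserved clients, and executes it by Proposition 3. A run that finds no move or leaves a client unserved is discarded. The cheapest solution found is returned.

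Consider the run with $\mathrm{OPT}\leq B<2\,\mathrm{OPT}$. By Propositions 4 and 5, each round finds a move of value at least $\delta/2$ with

$$\Lambda+\Omega/\omega\;\leq\;2\Gamma+(\Gamma+L)/T. \tag{8}$$

By Proposition 3, the round multiplies $\delta$ by at most $1-1/(2h+2)$. Initially $\delta<n$, so all clients are served after at most $T$ rounds, whatever hierarchy was drawn.

Let $Y_s$ be $\Gamma$ plus the sum of the pair costs of the first $s$ rounds. After $s$ rounds, $\Gamma+L\leq Y_s$. Inequality (8) gives $Y_{s+1}\leq(1+1/T)Y_s+2\Gamma$, and so

$$Y_s\leq(1+1/T)^s(1+2s)\,\Gamma\leq9T\,\Gamma\qquad\text{for } s\leq T.$$

Substituting in (8) gives $\Omega\leq11\omega\Gamma$ in every round. Also $L+\Lambda\leq 9T\Gamma$. By Proposition 3, the final cost is at most

$$T\,(11\omega\Gamma+27T\Gamma)\leq82\,\beta hT^2\,\Gamma .$$

Now $h=O(\log n)$ and $T=O(\log^2n)$, and Proposition 1 gives $\mathbb E[\Gamma]=O(\log^{1+\varepsilon}n)\cdot\mathrm{OPT}$. The expected ratio is therefore $O(\beta\log^{6+\varepsilon}n)$. Proposition 2 allows $\beta=O(\log n)$. □

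## 5 Comparison with the directed k-tour problem

The routing problem serves every client, whereas a $k$-tour selects its points. Nevertheless, a limited fleet can force such a selection, so the use of $k$-tours above reflects a real difficulty.

**Theorem 2.** *Suppose that the problem of Section 2, restricted to identical vehicles and $f=0$, has a polynomial-time $\alpha(n)$-approximation, where $\alpha$ is non-decreasing and $\alpha(n)=O(n^{1/6})$. Then the directed $k$-tour problem with $|U|=p$ has a polynomial-time $4\alpha(p^5)$-approximation.*

*Proof.* Let $\tau^*$ be the optimal $k$-tour length. The case $\tau^*=0$ is easy, and instances of bounded size can be enumerated. We may thus assume $\tau^*\geq 1$ and $2\alpha(p^5)<p$. Guess a power of two $B$ with $\tau^*\leq B<2\tau^*$, and give all vehicles capacity $Q=p^2$.

Take $Q$ copies of $U\cup\{o\}$. In each copy, the points of $U$ are clients, the root is a depot with one vehicle, and $Q-k$ further clients are placed at the root. For each $i\in U$, join each copy of $i$ to the next copy of $i$ by an arc of cost zero. Add a depot $d_0$ with $p-k$ vehicles. It has arcs of cost zero to the first copy of $U$, and arcs of cost $pB$ from the last copy of $U$. Let $c$ be the shortest path costs. The instance has at most $p^5$ nodes.

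There are $Q(Q+p-k)$ clients and $Q+p-k$ vehicles, so every vehicle is full in every solution. In one solution, the vehicle of each copy serves the clients at its root and follows the same optimal $k$-tour. Each vehicle of $d_0$ serves all copies of one remaining point. This costs at most $QB+p\cdot pB=2QB$.

In an approximate solution, the vehicle of some copy therefore has a route of length at most $2\alpha(p^5)B<pB$. The underlying closed walk uses no arc into $d_0$, so it stays in its own copy. Since the vehicle is full, it serves at least $k$ points of $U$. This gives a $k$-tour of length at most $4\alpha(p^5)\tau^*$. □

## 6 Extensions to related problems

The ratio $O(\log^{7+\varepsilon}n)$ carries over to three further cases, still under the triangle inequality.

1. *Mandatory depots.* In the F-MDRP of Bektaş et al. (2020), every depot must dispatch at least one vehicle. First apply Theorem 1 without this requirement. Then find an injection $\mu:D\to C$ minimizing $\sum_d\rho(d,\mu(d))$. This sum is at most the optimum of the F-MDRP, since each depot can be mapped to a client that it serves. While some depot $d$ is unused, remove $\mu(d)$ from its route and serve it alone from $d$. The new route is never changed again, so each depot is treated at most once. The ratio increases by at most 1.

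2. *Depot capacities.* Suppose that each depot has unlimited vehicles of capacity $Q$, has an opening cost, and may serve at most $m_d$ unit-demand clients. Give it $\lfloor m_d/Q\rfloor$ vehicles of capacity $Q$ and, if the remainder is positive, one of capacity $m_d \bmod Q$. Every solution of the new instance is feasible for the original one. Conversely, concatenate the routes of each depot in an original solution and cut after every $Q$-th client. The pieces fit the new fleet. Each original route is cut at most once, at an extra cost of at most its length. The ratio therefore at most doubles, and no depot capacity is exceeded.

3. *Split deliveries.* A client with an integer demand that may be split is replaced by that many unit clients at the same location. This is a polynomial reduction when the total demand is polynomial in $n$.

## 7 Concluding remarks

This paper showed that unit-demand multi-depot routing has a polylogarithmic approximation under asymmetric costs satisfying the triangle inequality, even with limited heterogeneous fleets and hard capacities. The result is a worst-case guarantee, and the dynamic program is too large for practical use.

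We do not claim that the exponent is best possible. One logarithm each comes from the hierarchy, the $k$-tours and the classes. The other four come from $T^2$, since each round may pay again for labels created in earlier rounds. By Theorem 2, a ratio of $o(\log n)$ would also give $o(\log n)$ for directed $k$-tours.

Two further questions remain open. The first is whether a ratio polylogarithmic in $n$ holds for splittable demands written in binary. The second arises because our analysis compares with the integer optimum: we do not know whether this problem has a compact formulation whose linear programming relaxation has a polylogarithmic integrality gap.
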